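# Sparse Recovery in Impulsive Noise at the Gaussian Rate for Every Bounded Restricted Isometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reweighted hard thresholding with an $\ell_p$ loss is used to recover sparse vectors in impulsive noise. Its guarantees under the restricted isometry property (RIP) scale with the Euclidean norm of the noise, and so show no benefit from reweighting. Known guarantees at the Gaussian rate need either a well-spread matrix, which excludes partial Hadamard matrices, or about $K^2$ measurements. We show that random signs remove both requirements. Let $\Phi$ be any fixed RIP matrix with entries of size $O(m^{-1/2})$ and $m\ge CK\log^2 n$ rows. Let the signal have arbitrary support and magnitudes and random signs, and let the noise be independent and symmetric, with no moments assumed. A smoothed reweighted hard thresholding iteration then reaches error $O(\sigma\sqrt{K\log n})$ in logarithmically many steps, where $\sigma$ is a quantile of the noise. For smooth noise laws, including all symmetric stable laws, one further step attains the exact asymptotic minimax squared error $2K\log(n/K)/I_\nu$ as the isometry constant tends to zero. Here $I_\nu$ is the Fisher information of the noise. The proofs rest on a chain rule for discrete Jacobians on the cube of signs.**

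***Index Terms*—Robust recovery, impulsive noise, restricted isometry property, iteratively reweighted hard thresholding, minimax estimation**

## I. Introduction

We study the recovery of a $K$-sparse vector $x\in\mathbb R^n$ from $m\le n$ measurements $y=\Phi x+e$. If $\Phi$ has the RIP and the entries of $e$ are independent $\mathcal N(0,\sigma^2)$, thresholding algorithms reach an error of order $\sigma\sqrt{K\log n}$. This is optimal when $\log(n/K)$ is comparable to $\log n$ [1], and we call it the *Gaussian rate*. In many receivers the noise is instead impulsive, and is modelled by a symmetric $\alpha$-stable (S$\alpha$S) law of infinite variance.

For such noise, Bharti, Mukhopadhyay and Murmu [2] consider the problem

$$\min_{z}\ \sum_{j=1}^m\big[(y-\Phi z)_j^2+\epsilon^2\big]^{p/2}\quad\text{s.t. }\|z\|_0\le K. \tag{P1}$$

They address it by iteratively reweighted hard thresholding (IRHT), a relative of the Lorentzian and Huber variants of hard thresholding [3], [4]. Their theorem asks only for the RIP of $\Phi$, but it bounds the error by a multiple of $\|e\|_2$. For S$\alpha$S noise of scale $\gamma$ this is of order $\gamma m^{1/\alpha}$, which unweighted hard thresholding already guarantees [5]. This leaves open whether reweighting can provably remove the impulses under the RIP.

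Known results at the Gaussian rate ask for more. D'Orsi *et al.* [6] obtain it for the $\ell_1$-penalized Huber estimator when $\Phi$ is *well spread*: no nearly sparse $h$ may have most of the energy of $\Phi h$ on about $K\log n$ rows. Sub-Gaussian matrices are well spread. Partial Hadamard matrices with $m\ll K^2$ are not, because they map a Dirac comb to about $m/K$ rows. The fixed-design analysis of Huber regression in [7] needs $m\gtrsim K^2\log n$. Chen and De [8] also use quadratically many samples for Fourier-sparse signals with random outliers.

Li [9] and Nguyen and Tran [10] pass below $K^2$ by giving $x$ random signs. They prove exact recovery from $O(K\log^2n)$ randomly drawn rows when the noise vanishes outside a set of corrupted measurements. The stability bound in [10] has an extra dimension-dependent factor, and [9] suggests a noisy analysis without carrying it out. To our knowledge, no earlier result gives the Gaussian rate in impulsive noise for a general bounded RIP matrix with $m\ll K^2$.

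The contributions of this paper are as follows.

1) For every fixed RIP matrix with bounded entries and $m\gtrsim K\log^2n$, a smoothed IRHT recovers signals with random signs at the Gaussian rate (Theorem 3.1). The result covers all $p\in[0,1]$ from a zero start. With $p=1$ and calibrated step sizes, the fraction of impulses can be any constant below one.
2) For smooth noise laws we determine the exact asymptotic minimax error and attain it with one more step. Each coordinate can also be estimated at the Cramér–Rao variance (Theorem 3.2).
3) We give a way to prove entrywise bounds for a nonlinear iteration with a *deterministic* matrix, by propagating a norm of its discrete Jacobian with respect to the signs (Lemma 3.2 and Appendix B).

The random signs can be supplied by the sensing device. If the columns of $\Phi$ are multiplied by known random signs, the results hold for each fixed signal.

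Several ingredients come from earlier work. Random column signs turn restricted isometries into Johnson–Lindenstrauss embeddings [11], and they give universality for regularized least squares in the proportional regime [12]. Geometrically decreasing thresholds are used in [13]. For Gaussian noise, the sharp minimax constant is studied in [13], [14]. Keeping iterates incoherent with the rows is the strategy of [15], whose leave-one-out arguments need random measurements. Our last step is a classical one-step correction, as in the debiased Lasso [16].

**Notations:** The columns of $\Phi$ are $\phi_i$, and $\delta_{2K}$ is its restricted isometry constant of order $2K$. The operator $H_K$ keeps the $K$ entries of largest magnitude. We use the norms

$$\|v\|_{(K)}=\max_{|J|\le K}\|v_J\|_2,\qquad \|h\|_*=\|h\|_2+\|h\|_1/\sqrt K .$$

For a matrix $Z$, $Z_l$ is its $l$th column and $\mathrm{row}(Z)$ is the largest Euclidean norm of a row. Scalar functions act entrywise. Constants $c,C$ are absolute unless stated otherwise.

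## II. Algorithm for the K sparse problem

Fix $p\in[0,1]$. Up to scale, the derivative of the loss in (P1) is

$$\psi(t)=t(1+t^2)^{p/2-1}, \tag{1}$$

where $p=0$ corresponds to the Lorentzian loss. Let $\eta$ be the odd function given for $t\ge0$ by

$$\eta(t)=\begin{cases}0,& t\le 1,\\ 5(t-1)^2-3(t-1)^3,&1\le t\le2,\\ t,&t\ge2.\end{cases} \tag{2}$$

This is a hard threshold with a continuously differentiable edge. Write $\psi_k(t)=\epsilon_k\psi(t/\epsilon_k)$ and $\eta_k(t)=\lambda_k\eta(t/\lambda_k)$.

> **Algorithm 1** Smoothed IRHT (SIRHT)
>
> **Input:** $p\in[0,1]$, $\epsilon>0$, number of iterations $T$, steps $1\le\mu_0\le\dots\le\mu_T$.
>
> **Initialize:** $x^0=0$, $\ \epsilon_k=2^{T-k}\epsilon$, $\ \lambda_k=20\mu_k\epsilon_k\sqrt{\log n}$.
>
> **for** $k=0,\dots,T-1$ **do**
>
> 1) **Weight update:** $D_k=\mathrm{diag}\big([1+(y-\Phi x^k)_j^2/\epsilon_k^2]^{p/2-1}\big)$
> 2) **Signal update:** $x^{k+1}=\eta_k\big(x^k+\mu_k\Phi^\top D_k(y-\Phi x^k)\big)$
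>
> **end for**

SIRHT differs from the IRHT of [2] in three ways. The smoothing parameter is halved at each step, the weights are normalized by their largest possible value, and $\eta_k$ replaces $H_K$. An iteration costs one product with $\Phi$ and one with $\Phi^\top$, and $K$ is not an input.

**Lemma 2.1.** *We have $|\psi|\le1$, $|\psi'|\le1$ and $|\psi''|\le3$. Also $0\le\eta'\le3$, $\eta'$ is $10$-Lipschitz, and $|t-\eta(t)|\le2$. The error $h^k=x-x^k$ satisfies*

$$h^{k+1}=x-\eta_k\big(x+\mu_k\Phi^\top\psi_k(e)-E_kh^k+\mu_k\Phi^\top g_k(e,\Phi h^k)\big), \tag{3}$$

*where*

$$E_k=I-\mu_k\Phi^\top\mathrm{diag}(\psi_k'(e))\Phi,\qquad g_k(e,u)=\psi_k(e+u)-\psi_k(e)-\psi_k'(e)u. \tag{4}$$

*Proof.* The bounds on $\psi$ follow from (1) and

$$\psi'(t)=(1+t^2)^{p/2-2}\big(1+(p-1)t^2\big),\qquad \psi''(t)=(p-2)t(1+t^2)^{p/2-3}\big(3+(p-1)t^2\big).$$

For $r=t-1\in[0,1]$ we have $\eta'(t)=10r-9r^2$ and $t-\eta(t)=(1-r)^2(1+3r)$, which give the bounds on $\eta$. Finally $D_k(y-\Phi x^k)=\psi_k(e+\Phi h^k)$, and substituting (4) gives (3). ∎

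The term $g_k$ is negligible when $\|\Phi h^k\|_\infty\ll\epsilon_k$. The deterministic bound on $\|\Phi h^k\|_\infty$ is of order $K\lambda_k/\sqrt m$, and this is the source of the requirement $m\gtrsim K^2\log n$. We shall replace $K$ in that bound by $\sqrt{K\log n}$, although $h^k$ depends nonlinearly on all the data.

## III. Analysis of the SIRHT algorithm

We assume the following throughout.

* **(A1)** $\Phi$ is fixed, $\delta_{2K}\le1$, and $|\Phi_{ji}|\le B/\sqrt m$ with $B\ge1$. We put $\beta=B\sqrt{K/m}$.
* **(A2)** The magnitudes $|x_i|$ are fixed and the signs of the $x_i$ are independent and uniform. The $e_j$ are independent, symmetric, and independent of $x$.

Splitting $h$ into blocks of $K$ entries of decreasing magnitude writes it as a sum of $K$-sparse vectors whose Euclidean norms add up to at most $\|h\|_*$. Together with (A1), this gives

$$\begin{aligned}
&\|\Phi h\|_2\le2\|h\|_*, &&\|\Phi h\|_\infty\le\beta\|h\|_*,\\
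&\|\Phi^\top u\|_{(K)}\le2\|u\|_2, &&\|(I-\Phi^\top\Phi)h\|_{(K)}\le\delta_{2K}\|h\|_* .
\end{aligned} \tag{5}$$

Also, $\|h\|_*\le3\|h\|_2$ if $h$ has at most $4K$ nonzero entries.

The first lemma says that independent weights preserve the RIP. It is a multiscale estimate in the line of [17], proved by an entropy argument; see [18] for entropic methods for restricted isometries. We claim no novelty for it.

**Lemma 3.1.** *Let $n\ge4$ and $1/n\le\rho\le1/4$. Let $b_1,\dots,b_m$ be independent and centered, with $|b_j|\le2$. With probability at least $1-n^{-5}$, every $h\in\mathbb R^n$ satisfies*

$$\Big|\sum_jb_j(\Phi h)_j^2\Big|\le C\rho\|\Phi h\|_2^2+\frac{CB^2\log^2n}{\rho^3m}\|h\|_1^2 .$$

*Proof.* See Appendix A. ∎

Flipping a sign is not a small perturbation, so the ordinary chain rule leaves a quadratic remainder. The next lemma controls it. For $X\in\{2,(K),*\}$, define the matrix norm

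$$N_X(Z)=\max\Big\{\sup_{\|b\|_2\le1}\|Zb\|_X,\ \Big(\frac1K\sum_l\|Z_l\|_X^4\Big)^{1/4}\Big\}. \tag{6}$$

If $\|Mv\|_Y\le a\|v\|_X$ for all $v$, then $N_Y(MZ)\le aN_X(Z)$. Moreover $\mathrm{row}(Z)\le N_X(Z)$.

**Lemma 3.2.** *Suppose that $|R_{il}|\le Z_{il}^2$ for all $i,l$.*

*(a) For $X\in\{2,(K)\}$, we have $N_X(R)\le\mathrm{row}(Z)\,N_X(Z)$.*

*(b) If each column of $R$ has at most $4K$ nonzero entries, then $N_*(R)\le6N_{(K)}(Z)^2$.*

*Proof.* By Schur's test, $\|R\|_{2\to2}^2$ is at most the largest absolute row sum times the largest absolute column sum.

(a) For any set $J$ of rows, the test bounds the norm of the corresponding submatrix of $R$ by $\mathrm{row}(Z)\max_l\|(Z_l)_J\|_2$. This handles the first term in (6). The second is handled by $|R_{il}|\le\mathrm{row}(Z)|Z_{il}|$.

(b) Put $a=N_{(K)}(Z)$ and $c_l=\|Z_l\|_{(K)}\le a$. The absolute row sums of $R$ are at most $a^2$, and $\|R_l\|_1\le4c_l^2$. Hence $\|R\|_{2\to2}\le2a^2$. For $\|b\|_2\le1$,

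$$\|Rb\|_1\le4\Big(\sum_lc_l^4\Big)^{1/2}\le4a^2\sqrt K,$$

so $\|Rb\|_*\le6a^2$. Finally $\|R_l\|_*\le3\|R_l\|_2\le6ac_l$, which bounds the second term in (6) by $6a^2$. ∎

**Theorem 3.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*

$$\delta_{2K}\le c_0,\qquad m\ge C_0B^2K\big(\mu_T^4\log^2n+B^2\big), \tag{7}$$

*and that for all $j$ and all $k\le T$,*

$$\big|\mu_k\,\mathbb E\,\psi'(e_j/\epsilon_k)-1\big|\le c_0, \tag{8}$$

$$\|x\|_\infty\le\lambda_0/4,\qquad\sum_i\min\{1,4|x_i|/\lambda_k\}\le K. \tag{9}$$

*Then, with probability at least $1-(T+1)n^{-4}$, all iterates $0\le k\le T$ satisfy*

$$\|x^k-x\|_2\le128\,\lambda_k\sqrt K,\qquad\|\Phi(x^k-x)\|_\infty\le512\,\beta\lambda_k\sqrt{\log n}. \tag{10}$$

*Proof.* See Appendix B. ∎

The first condition in (9) holds once $T\ge\log_2(\|x\|_\infty/\epsilon)$. The second holds for every $K$-sparse $x$.

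**Corollary 3.1.** *Let $x$ be $K$-sparse, let $T$ be as above, and assume (7). The following hold with the probability in Theorem 3.1, for absolute constants $c_1,C_1,C$.*

*(a) Suppose $\mathbb P(|e_j|>\sigma)\le c_1$ for all $j$. For any $p\in[0,1]$, the choice $\mu_k=1$, $\epsilon=C_1\sigma$ gives*
$$\|x^T-x\|_2\le C\sigma\sqrt{K\log n}.$$

*(b) Suppose the $e_j$ are identically distributed and $\mathbb P(|e_j|\le\sigma)\ge\kappa>0$. For $p=1$, $\epsilon=\sigma$ and $\mu_k=1/\mathbb E\psi'(e_1/\epsilon_k)$, we have $\mu_T\le3/\kappa$ and*
$$\|x^T-x\|_2\le C\kappa^{-1}\sigma\sqrt{K\log n}.$$

*Proof.* In (a), $\psi'(0)=1$ and Lemma 2.1 give $|\mathbb E\psi'(e_j/\epsilon_k)-1|\le3/C_1+2c_1\le c_0$. In (b), $\psi'(t)=(1+t^2)^{-3/2}$ is positive and decreasing in $|t|$. Hence $\mu_k$ is nondecreasing and lies in $[1,2^{3/2}/\kappa]$. Apply Theorem 3.1. ∎

*Remark III.1.* The error in (b) has the same order as that obtained in [6] for well-spread matrices. The result of [6] has a better dependence of $m$ on $\kappa$, and needs neither random signs nor calibrated steps.

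*Remark III.2.* Exact sparsity is not needed. For even $K$, the second condition in (9) holds if $\|x-H_{K/2}(x)\|_1\le K\lambda_k/8$. Enlarging $\epsilon$ accordingly in (a) adds $C\|x-H_{K/2}(x)\|_1/\sqrt K$ to the error.

We now determine the exact constant. Call an even positive density $\nu$ *regular* if its score $\chi=-\nu'/\nu$ is bounded and has bounded first and second derivatives. Its Fisher information is $I_\nu=\mathbb E\chi(e_1)^2=\mathbb E\chi'(e_1)$, where the second equality is integration by parts. Run SIRHT as in Corollary 3.1(a), and set

$$v=x^T+I_\nu^{-1}\Phi^\top\chi(y-\Phi x^T),\qquad t_0=\sqrt{2\log(n/K)/I_\nu}. \tag{11}$$

**Theorem 3.2.** *Let the noise be i.i.d. with a fixed regular density, and fix $\sigma$ as in Corollary 3.1(a) and $\tau\in(0,1)$. Let $x$ be $K$-sparse, with $\|x\|_\infty\le\lambda_0/4$ and $T\le n$. Suppose that, as $n\to\infty$,*

$$\delta_{2K}\to0,\qquad\beta(B+\log n)\to0,\qquad\limsup\frac{\log K}{\log n}<1 .$$

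*(a) The estimator $\hat x_i=v_i\mathbf 1\{|v_i|>(1+\tau)t_0\}$ satisfies $\|\hat x-x\|_2\le(1+2\tau)t_0\sqrt K$ with probability tending to one.*

*(b) For any sequence of estimators $\hat x$, there are $K$-sparse magnitude vectors, with entries at most $t_0$, for which $\|\hat x-x\|_2\ge(1-\tau)t_0\sqrt K$ with probability tending to one.*

*(c) If also $\delta_{2K}\sqrt{\log n}\to0$, then $\sqrt{I_\nu}\,(v_i-x_i)$ converges in law to $\mathcal N(0,1)$ for every deterministic sequence of indices $i$.*

*Proof.* See Appendix C. ∎

*Remark III.3.* By (a) and (b), the minimax squared error, in probability, is $(2+o(1))K\log(n/K)/I_\nu$. Impulsive noise therefore costs exactly as much as Gaussian noise of variance $1/I_\nu$. The variance in (c) is the limiting Cramér–Rao bound for $x_i$ when all other coordinates are known.

## IV. Examples

The examples are analytic. We report no simulations, and the absolute constants have not been optimized.

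**Stable noise and structured matrices.** Randomly subsampled Hadamard and cosine transforms have $B\le\sqrt2$, as do partial circulant matrices with a random $\pm1$ generator. They satisfy $\delta_{2K}\le c_0$ with high probability once $m\ge CK\log^4n$ [19], [20]. For S$\alpha$S noise of scale $\gamma$, Corollary 3.1(a) gives error $C_\alpha\gamma\sqrt{K\log n}$ for every $\alpha\in(0,2)$, in place of the order $\gamma m^{1/\alpha}$ in [2].

These laws are regular. Their densities are smooth and positive, decay like $|t|^{-1-\alpha}$, and have $r$th derivative $O(|t|^{-1-\alpha-r})$ [21]. For Cauchy noise $I_\nu=1/(2\gamma^2)$, so the minimax squared error in Theorem 3.2 is $(4+o(1))\gamma^2K\log(n/K)$. The correction (11) is then a reweighted gradient step with $p=0$, $\epsilon=\gamma$ and $\mu=4$.

**Fixed signs.** Let $\Phi$ consist of $m$ uniformly drawn rows of the Walsh–Hadamard matrix on $\mathbb F_2^d$, divided by $\sqrt m$, with $K\log^4n\ll m\le K^2$. Let $x=A\mathbf 1_W$, where $W$ is a subspace with $K$ elements. Then $\Phi x$ vanishes outside the rows indexed by $W^\perp$, and with high probability there are at most $2m/K$ of these. Hence

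$$\mu_k\|\Phi^\top(\psi_k(y)-\psi_k(e))\|_\infty\le4\mu_k\epsilon_k\sqrt m/K\le\lambda_k/4 .$$

By Step 6 of Appendix B, also $\mu_k\|\Phi^\top\psi_k(e)\|_\infty\le\lambda_k/4$ with high probability. All iterates are then zero, however large $A$ is. The same calculation shows that zero minimizes the Huber loss with parameter $\epsilon$ plus the penalty $20\epsilon\sqrt{\log n}\,\|z\|_1$. Thus Theorem 3.1 is false for arbitrary signs, although it holds for the same support and magnitudes with random signs.

## Appendix A
## Proof of Lemma 3.1

By homogeneity take $\|h\|_1=1$. Let $P$ be the probability vector on $[n]\times\{\pm\}$ formed by the positive and negative parts of $h$. Put $a_j(i,\pm)=\pm\sqrt m\,\Phi_{ji}/B\in[-1,1]$ and $u_j=\langle a_j,P\rangle=\sqrt m(\Phi h)_j/B$. We must show that

$$\Big|\sum_jb_ju_j^2\Big|\le C\rho\sum_ju_j^2+C\rho^{-3}\log^2n .$$

**Encoding.** Let $t_r=(1+\rho)^{-r}$, and let $r_*\le n^2$ be the first index with $t_{r_*}^2\le1/m$. Start from the uniform probability vector $Q$ and run stages $r=0,\dots,r_*$. In stage $r$, as long as some row and sign satisfy $\pm\langle a_j,P-Q\rangle>\rho t_r$, replace $Q$ by the normalization of $Q\exp(\pm\rho t_ra_j)$.

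By Hoeffding's lemma, each such update lowers $\mathrm{KL}(P\|Q)$ by at least $\rho^2t_r^2/2$. The divergence starts at no more than $\log 2n$. If stage $r$ makes $n_r$ updates, then

$$\sum_rn_rt_r^2\le2\rho^{-2}\log2n .$$

At the end of stage $r$, let $J_r=\{j:|\langle a_j,Q\rangle|>t_r\}$. Then

$$\{j:|u_j|>(1+\rho)t_r\}\subseteq J_r\subseteq\{j:|u_j|>(1-\rho)t_r\}.$$

Put $d_r=t_r^2-t_{r+1}^2$ and $q_j=\sum_rd_r\mathbf 1\{j\in J_r\}$. Telescoping gives

$$(1+\rho)^{-4}u_j^2-1/m\le q_j\le(1-\rho)^{-2}u_j^2,$$

so $|q_j-u_j^2|\le C\rho u_j^2+1/m$.

**Union bound.** The set $J_r$ is determined by $r$ and by the list of the $M_r=n_0+\dots+n_r$ updates made so far. Each update is specified by a row, a sign and a stage, so it has at most $n^4$ possible values. For a fixed set $J$, Hoeffding's lemma gives

$$\mathbb P\Big(\Big|\sum_{j\in J}b_j\Big|>2\rho|J|+s/\rho\Big)\le2e^{-s}.$$

Take $s=(5M+9)\log n$ for lists of length $M$, and sum over all lists and all $r$. With probability at least $1-n^{-5}$, simultaneously for all $h$,

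$$\Big|\sum_jb_jq_j\Big|\le2\rho\sum_jq_j+\frac{\log n}{\rho}\sum_rd_r(5M_r+9).$$

Since $\sum_rd_r\le1$ and $\sum_rd_rM_r\le\sum_rn_rt_r^2$, the claim follows. ∎

## Appendix B
## Proof of Theorem 3.1

We construct a clipped iteration that is well behaved for every choice of signs, and then show that the clipping is inactive with high probability.

Put $L=128$ and $\theta=2^{-14}$. By (7), we have $n\ge C_0$, $\beta B\le1$ and $\mu_T^2\beta\log n\le C_0^{-1/2}$. Also $\lambda_k\ge20\mu_k\epsilon_k$ and $\lambda_{k+1}\ge\lambda_k/2$.

**Step 1: Conditioning on the noise magnitudes.** Apply Lemma 3.1 with $b_j=\psi_k'(e_j)-\mathbb E\psi_k'(e_j)$ and $\rho=c/\mu_k$. By (7) and (8), every $2K$-sparse unit vector $h$ satisfies

$$|h^\top E_kh|\le3c_0+Cc+Cc^{-3}\mu_k^4\beta^2\log^2n .$$

This is at most $\theta$ if $c$ and $c_0$ are small and $C_0$ is then taken large. So all principal submatrices of $E_k$ of order at most $2K$ have norm at most $\theta$. The block decomposition used for (5) shows that, with probability at least $1-Tn^{-5}$,

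$$\|E_kh\|_{(K)}\le\theta\|h\|_*\qquad\text{for all }h\text{ and all }k<T. \tag{12}$$

Since $\psi'$ is even, $E_k$ depends only on the $|e_j|$. Fix magnitudes for which (12) holds. The remaining randomness is a uniform vector $\xi\in\{\pm1\}^{n+m}$, made of the signs of $x$ and of $e$.

**Step 2: Calculus on the cube.** Let $\xi^l$ be $\xi$ with its $l$th sign flipped. For a vector-valued function $F$, let $\nabla F(\xi)$ be the matrix with columns $F(\xi^l)-F(\xi)$.

We use the following concentration inequality [22, Ch. 5]. If $f$ is scalar and $\|\nabla f(\xi)\|_2\le a$ for all $\xi$, then

$$\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2a^2)}. \tag{13}$$

We also need a chain rule. Suppose $F_i(\xi)=\varphi_i(\xi_{l(i)},Y_i(\xi))$, where the indices $l(i)$ are distinct and the derivative $\varphi_i'$ in the second argument is $2a$-Lipschitz. Changing the second argument first, and applying Taylor's theorem, gives

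$$\nabla F=\mathrm{diag}(\varphi_i')\,\nabla Y+R+\Lambda,\qquad|R_{il}|\le a(\nabla Y)_{il}^2 . \tag{14}$$

The matrix $\Lambda$ is nonzero only at the positions $(i,l)$ with $l=l(i)$, where it equals $\varphi_i(-\xi_l,Y_i(\xi^l))-\varphi_i(\xi_l,Y_i(\xi^l))$. We call $\Lambda$ *noise-diagonal* if $\xi_{l(j)}$ is the sign of $e_j$, and *signal-diagonal* if $\xi_{l(i)}$ is the sign of $x_i$.

If $\Lambda$ is noise-diagonal with entries bounded by $a$, then

$$N_{(K)}(\Phi^\top\Lambda)\le2a. \tag{15}$$

Indeed, the first term in (6) is bounded by (5), and the second by $a\beta(m/K)^{1/4}=a\sqrt{\beta B}\le a$.

Next put $\bar x_i=\min\{|x_i|,\lambda_k/4\}$. By (9), $\sum_i\bar x_i^{\,r}\le K(\lambda_k/4)^r$ for $r=1,2,4$. If $\Lambda$ is signal-diagonal with $i$th entry bounded by $a\bar x_i$, then for $\|b\|_2\le1$ we have $\|\Lambda b\|_2\le a\lambda_k/4$ and $\|\Lambda b\|_1\le a\|\bar x\|_2$. Its $i$th column has $*$-norm at most $2a\bar x_i$. Therefore

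$$\|\bar x\|_*\le\lambda_k\sqrt K/2,\qquad N_*(\Lambda)\le a\lambda_k/2. \tag{16}$$

**Step 3: The clipped iteration.** Let $\Pi_a$ be the odd function with derivative $\min\{1,(2-|t|/a)_+\}$. It is the identity on $[-a,a]$, it is bounded by $2a$, and its derivative is $1/a$-Lipschitz. Put

$$\tilde g_k(e,u)=g_k\big(e,\Pi_{\theta\epsilon_k/\mu_k}(u)\big).$$

Since $|\psi_k''|\le3/\epsilon_k$,

$$\tilde g_k(e,0)=0,\qquad|\tilde g_k|\le\frac{\epsilon_k}2,\qquad|\partial_u\tilde g_k|\le\frac{6\theta}{\mu_k},\qquad\partial_u\tilde g_k\text{ is }\frac9{\epsilon_k}\text{-Lipschitz in }u. \tag{17}$$

Define $\tilde h^0=x$ and

$$\begin{aligned}
z^k&=\Pi_{\lambda_k/4}\big(\mu_k\Phi^\top\psi_k(e)\big),\\
w^k&=-E_k\tilde h^k+\mu_k\Phi^\top\tilde g_k(e,\Phi\tilde h^k),\\
\tilde h^{k+1}&=x-\eta_k(x+z^k+w^k).
\end{aligned} \tag{18}$$

By induction, $\tilde h^k(-\xi)=-\tilde h^k(\xi)$. Hence $\mathbb E\tilde h^k=0$.

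We claim that for **every** $\xi$ and every $k\le T$,

$$\|\tilde h^k\|_*\le L\lambda_k\sqrt K,\qquad N_*(\nabla\tilde h^k)\le L\lambda_k. \tag{19}$$

For $k=0$ this follows from (16), because $|x_i|=\bar x_i$ by (9).

Assume (19) for some $k<T$. Drop the index $k$, and write $h=\tilde h^k$ and $h^+=\tilde h^{k+1}$. By (5), the matrix $U=\Phi\nabla h$ satisfies

$$N_2(U)\le2L\lambda,\qquad\mathrm{row}(U)\le\beta L\lambda. \tag{20}$$

For any diagonal $\Gamma$ with $|\Gamma_{jj}|\le6\theta/\mu$, (5) and (12) give

$$\|(E-\mu\Phi^\top\Gamma\Phi)v\|_{(K)}\le25\theta\|v\|_*\le\frac{\|v\|_*}{4L}\qquad\text{for all }v. \tag{21}$$

**Step 4: The size of $h^+$.** By (17) and the mean value theorem, $\tilde g(e,\Phi h)=\Gamma\Phi h$ for some $\Gamma$ as in (21). Hence $\|w\|_{(K)}\le\lambda\sqrt K/4$, and fewer than $K$ entries of $w$ exceed $\lambda/4$ in magnitude. By (9), the set

$$\mathcal A(\xi)=\{i:|x_i|>\lambda/4\ \text{ or }\ |w_i|>\lambda/4\}$$

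has at most $2K$ elements.

Put $\zeta=z+w$, and recall that $\|z\|_\infty\le\lambda/2$. Outside $\mathcal A$ we have $|x_i|+|\zeta_i|\le\lambda$, so $h_i^+=x_i$ and $|h_i^+|=\bar x_i$. On $\mathcal A$, Lemma 2.1 gives $|h_i^+|\le|w_i|+5\lambda/2$, so $\|h^+_{\mathcal A}\|_2\le4\lambda\sqrt K$. Therefore

$$\|h^+\|_*\le3\|h^+_{\mathcal A}\|_2+\|\bar x\|_*\le13\lambda\sqrt K\le L\lambda_{k+1}\sqrt K .$$

**Step 5: The Jacobian of $h^+$.** We first show that $N_{(K)}(\nabla\zeta)\le\lambda$.

The matrix $\nabla\psi_k(e)$ is noise-diagonal with entries bounded by $2\epsilon$. By (15), the argument of $\Pi_{\lambda/4}$ in (18) has a Jacobian with $N_{(K)}\le4\mu\epsilon$. Then (14) and Lemma 3.2(a) give

$$N_{(K)}(\nabla z)\le4\mu\epsilon+\frac2\lambda(4\mu\epsilon)^2\le6\mu\epsilon .$$

Next, (14) and (17) give

$$\nabla w=-(E-\mu\Phi^\top\Gamma\Phi)\nabla h+\mu\Phi^\top R+\mu\Phi^\top\Lambda .$$

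Here $\Gamma$ is as in (21), $|R_{jl}|\le\frac9{2\epsilon}U_{jl}^2$, and $\Lambda$ is noise-diagonal with entries bounded by $\epsilon$. In the norm $N_{(K)}$, the first term is at most $\lambda/4$ by (21), and the third is at most $2\mu\epsilon$ by (15). By (5), (20) and Lemma 3.2(a), the second is at most

$$2\mu\cdot\frac9{2\epsilon}\cdot\beta L\lambda\cdot2L\lambda=360L^2\mu^2\beta\sqrt{\log n}\;\lambda\le\lambda/4,$$

provided $C_0$ is large. Altogether $N_{(K)}(\nabla\zeta)\le8\mu\epsilon+\lambda/2\le\lambda$.

Now apply (14) to $h_i^+=x_i-\eta_k(x_i+\zeta_i)$:

$$\nabla h^+=-\mathrm{diag}\big(\eta_k'(x+\zeta)\big)\nabla\zeta+R'+\Lambda' .$$

We bound the three terms in the norm $N_*$.

* The diagonal factor is bounded by $3$ and vanishes outside $\mathcal A(\xi)$. It maps $\|\cdot\|_{(K)}$ to $\|\cdot\|_*$ with norm at most $9\sqrt2<13$. So the first term is at most $13\lambda$.
* We have $|R'_{il}|\le(5/\lambda)(\nabla\zeta)_{il}^2$. If $i\notin\mathcal A(\xi)\cup\mathcal A(\xi^l)$, both points of the Taylor expansion lie in $[-\lambda,\lambda]$, where $\eta_k$ and $\eta_k'$ vanish, so $R'_{il}=0$. Each column thus has at most $4K$ nonzero entries, and Lemma 3.2(b) gives $N_*(R')\le30\lambda$.
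* The function $P(t)=t-\eta_k(t)$ is $2$-Lipschitz and bounded by $2\lambda$. The matrix $\Lambda'$ is signal-diagonal, with entries of the form $P(-x_i+t)-P(x_i+t)$. These are bounded by $4\min\{|x_i|,\lambda\}\le16\bar x_i$, so (16) gives $N_*(\Lambda')\le8\lambda$.

Hence $N_*(\nabla h^+)\le51\lambda_k\le L\lambda_{k+1}$. This proves (19), and with it (20) for every $k\le T$.

**Step 6: The clipping is inactive.** Each $(\Phi\tilde h^k)_j$ has mean zero. By (13) and (20), outside an event of probability $2n^{-8}$,

$$|(\Phi\tilde h^k)_j|\le4\beta L\lambda_k\sqrt{\log n}=80L\beta\mu_k\epsilon_k\log n\le\theta\epsilon_k/\mu_k,$$

where the last inequality holds for large $C_0$.

Each $\mu_k\langle\phi_i,\psi_k(e)\rangle$ is a Rademacher sum whose squared coefficients add up to at most $2\mu_k^2\epsilon_k^2$. By Hoeffding's inequality, its magnitude exceeds $\lambda_k/4$ with probability at most $2n^{-6}$.

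Take a union bound over $i$, $j$ and $k$, and include the event (12). With probability at least $1-(T+1)n^{-4}$, both clips in (18) act as the identity at every step. Then (18) coincides with (3), so $h^k=\tilde h^k$ for all $k$. The bounds (10) follow from (19) and the last display. ∎

## Appendix C
## Proof of Theorem 3.2

Constants here may depend on $\nu$, $\sigma$, $\tau$ and $\limsup\log K/\log n$. Both $t_0$ and $\lambda=\lambda_T$ are of order $\sqrt{\log n}$.

**Expansion of $v$.** Let $h=\tilde h^T$ and $u=\Phi h$. With probability tending to one, $h=x-x^T$, and then

$$v=x+\omega+r,\qquad\omega=I_\nu^{-1}\Phi^\top\chi(e),\qquad r=-(I-\Phi^\top\Phi)h+I_\nu^{-1}\Phi^\top G, \tag{22}$$

where $G_j=\chi(e_j+u_j)-\chi(e_j)-I_\nu u_j$.

Put $\Gamma_0=\mathrm{diag}(\chi'(e_j)-I_\nu)$. Since $\sum_j\Phi_{ji}^2\Phi_{jl}^2\le2B^2/m$, Hoeffding's inequality shows that, with probability tending to one, all entries of $\Phi^\top\Gamma_0\Phi$ are bounded by $CB\sqrt{\log n/m}$. This event depends only on the $|e_j|$, because $\chi'$ is even. Fix magnitudes for which it and (12) hold.

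The function $f_i=\langle\phi_i,G\rangle$ is odd in $\xi$, so it has mean zero. By (14),

$$\nabla G=\Gamma_0U+\Gamma_1U+R+\Lambda .$$

Here $\Gamma_1$ is diagonal with $|(\Gamma_1)_{jj}|\le C|u_j|$, and $|R_{jl}|\le CU_{jl}^2$. The matrix $\Lambda$ is noise-diagonal, with $j$th entry bounded by $C(|u_j|+\mathrm{row}(U))$. From (19), (20), Lemma 3.2(a) and $\|u\|_2\le2L\lambda\sqrt K$, we get

$$\begin{aligned}
\|\phi_i^\top\Gamma_0U\|_2&\le\|\Phi^\top\Gamma_0\phi_i\|_\infty\sqrt K\,N_*(\nabla h)\le C\beta\lambda\sqrt{\log n},\\
\|\phi_i^\top\Gamma_1U\|_2&\le CBm^{-1/2}\|u\|_2\,N_2(U)\le C\beta\lambda^2,\\
\|\phi_i^\top R\|_2&\le C\,\mathrm{row}(U)\,N_2(U)\le C\beta\lambda^2,\\
\|\phi_i^\top\Lambda\|_2&\le CBm^{-1/2}\|u\|_2+C\,\mathrm{row}(U)\le C\beta\lambda .
\end{aligned}$$

Thus $\|\nabla f_i\|_2\le C\beta\log n=o(1)$ for every $\xi$. By (13), $f_i=o_P(1)$ for each $i$, and $\max_i|f_i|=o_P(\sqrt{\log n})$. Together with (5) and (19), this gives

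$$\|r\|_{(K)}=o_P(t_0\sqrt K). \tag{23}$$

**Proof of (c).** The $i$th entry of $(I-\Phi^\top\Phi)h$ is odd in $\xi$. By (5) and (19), its gradient has norm at most $\delta_{2K}L\lambda=o(1)$. Hence $r_i=o_P(1)$ by (13). Unconditionally, $\omega_i$ is a sum of independent centered terms bounded by $CB/\sqrt m=o(1)$, with total variance $(1+o(1))/I_\nu$. Lindeberg's theorem gives (c).

**Proof of (a).** Let $S$ be the support of $x$. For every $i$ we have $|\hat x_i-v_i|\le(1+\tau)t_0$. Also $\|\omega_S\|_2=O_P(\sqrt K)$. By (22) and (23),

$$\|(\hat x-x)_S\|_2\le(1+\tau+o_P(1))\,t_0\sqrt K .$$

An index outside $S$ is kept only if $|\omega_i|>(1+\tau/2)t_0$ or $|r_i|>\tau t_0/2$. Since $t_0B/\sqrt m\to0$, Bernstein's inequality bounds the probability of the first event by $2(K/n)^{1+\tau}$ for large $n$. So it occurs for $o_P(K)$ indices. By (23), the second event also occurs for $o_P(K)$ indices.

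Hoeffding's inequality gives $\|\omega\|_\infty=O_P(t_0)$. With (23), the kept entries outside $S$ therefore have Euclidean norm $o_P(t_0\sqrt K)$. This proves (a).

**Proof of (b).** Take $K$ disjoint blocks of $N=\lfloor n/K\rfloor$ indices. Independently in each block, place one entry $\pm A$ with a uniform position and sign, where $A=(1-\tau/2)t_0$.

Fix one block, condition on the others, and subtract their contribution from $y$. The data are then $s+e$ with $s=\pm A\phi_i$. Here $\|s\|_2^2=(1+o(1))A^2$ and $\|s\|_\infty\to0$. Under this hypothesis, the log-likelihood ratio against the law $\mathbb P_0$ of pure noise is

$$\sum_j\log\frac{\nu(e_j)}{\nu(e_j+s_j)}=\sum_j\Big[s_j\chi(e_j)+\tfrac12s_j^2\chi'(e_j)+O(|s_j|^3)\Big].$$

By Chebyshev's inequality it equals $\big((1-\tau/2)^2+o_P(1)\big)\log(n/K)$, uniformly in $i$ and in the sign. So it is at most $\ell=(1-\tau/2)\log(n/K)$ with probability $1-o(1)$.

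Fix an integer $M$, and let $\mathcal L$ index the $M$ entries of $\hat x$ of largest magnitude in the block. By a change of measure, the true position lies in $\mathcal L$ with probability at most

$$o(1)+\frac{e^{\ell}}N\sum_i\mathbb P_0(i\in\mathcal L)=o(1)+\frac{Me^\ell}N=o(1).$$

If the true position $i$ is not in $\mathcal L$, the squared error in the block is at least

$$(A-|\hat x_i|)^2+M\hat x_i^2\ge\frac{M}{M+1}A^2 .$$

By Markov's inequality, with probability tending to one this happens in a fraction $1-o(1)$ of the blocks. Choose $M$ so that $(1-\tau/2)^2M/(M+1)>(1-\tau)^2$. Then $\|\hat x-x\|_2\ge(1-\tau)t_0\sqrt K$ with probability tending to one. By averaging, the same holds for some deterministic choice of positions, with the signs still random. ∎

## References

[1] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

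[2] S. Bharti, S. Mukhopadhyay, and G. Murmu, "Iteratively reweighted algorithms for robust sparse recovery with $\ell_p$-norm minimization."

[3] R. E. Carrillo and K. E. Barner, "Lorentzian iterative hard thresholding: Robust compressed sensing with prior information," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] E. Ollila, H.-J. Kim, and V. Koivunen, "Robust iterative hard thresholding for compressed sensing," in *Proc. ISCCSP*, 2014.

[5] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[6] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, "Consistent estimation for PCA and sparse regression with oblivious outliers," in *Proc. NeurIPS*, 2021, arXiv:2111.02966.

[7] Q. Sun, W.-X. Zhou, and J. Fan, "Adaptive Huber regression," *J. Amer. Statist. Assoc.*, vol. 115, 2020, arXiv:1706.06991.

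[8] X. Chen and A. De, "Reconstruction under outliers for Fourier-sparse functions," in *Proc. SODA*, 2020, arXiv:1907.04274.

[9] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013, arXiv:1104.1041.

[10] N. H. Nguyen and T. D. Tran, "Exact recoverability from dense corrupted observations via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011.

[12] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[13] M. Ndaoud, "Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach," arXiv:2008.12236, 2020.

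[14] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, 2016.

[15] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, vol. 20, 2020.

[16] A. Javanmard and A. Montanari, "Debiasing the Lasso: Optimal sample size for Gaussian designs," *Ann. Statist.*, vol. 46, 2018.

[17] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[18] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[19] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, vol. 61, 2008.

[20] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Commun. Pure Appl. Math.*, vol. 67, 2014.

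[21] V. M. Zolotarev, *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
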